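# Online Learning for the AoI-Energy Tradeoff: A Critical Energy Price Separates Bounded from Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A source sends status updates over $C$ channels with unknown success probabilities, and pays for both its Age of Information (AoI) and its energy. Whenever it drops an update, it may test one channel with a pilot. For $K$ episodes of length $H$, Abd-Elmagid, Shi, Ekici and Shroff gave an expected regret bound that is independent of $K$, but quadratic in $H$ and in the inverse gaps. We give an algorithm whose bound is independent of $K$, logarithmic in $H$ and linear in the inverse gaps. We then identify a critical energy price. At or above this price, the regret is bounded even over one arbitrarily long episode. Below it, the regret is $(\kappa+o(1))\ln H$ for an explicit coefficient $\kappa$ that no consistent algorithm can improve. We also show that the transmit-or-drop gap in the earlier bound has to be replaced by a different quantity.

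## 1 Introduction

A battery-powered sensor that reports to a remote monitor must decide, in every slot, whether a report is worth its energy and which channel should carry it. Both decisions depend on channel reliabilities that usually have to be learned. A slot in which the sensor withholds its report can be used to test a channel, so the price of energy also affects the cost of learning. This paper determines that effect.

We measure freshness by the AoI, which is the age of the newest update held by the monitor [12]. When the channel statistics are known, threshold and Whittle index policies for AoI are well understood [10, 11].

For unknown statistics and no energy cost, Fatale et al. [6] proved logarithmic regret bounds and proposed exploring when the AoI is small. Non-stationary channels are treated in [18]. Atay et al. [2] obtained bounded regret by probing when no packet is waiting, following an idea from queueing [16]. For ordinary bandits that receive free observations at an external rate $\epsilon$, Degenne et al. [5] showed that the regret scales with $\ln(1/\epsilon)$. In admission control, Cohen et al. [4] proved bounded or nearly logarithmic upper bounds, depending on the optimal threshold. Gap-dependent bounds for general episodic Markov decision processes, such as [15], grow with $\ln K$ and polynomially with $H$.

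The closest work is that of Abd-Elmagid et al. [1], who introduced the model studied here, including the pilots. Their Theorem 2 states an expected regret of order

$$H^2APC^2\left(C+\delta_{\min}^{-2}+\Delta_{\min}^{-2}\right),\qquad \delta_{\min}=\min_i\Big|\frac{(1-\alpha)P}{\alpha A}-\mu_i\Big|. \tag{1}$$

Here $A$ is the AoI cap, $P$ the transmission power, $\alpha$ the weight of AoI, $\mu_i$ the reliability of channel $i$, and $\Delta_{\min}$ the smallest reliability gap. (We read the printed denominators $x-1$ as $e^x-1$, which is what their proof sketch gives.) Their Theorem 1 states a high-probability bound that is linear in $H$ and displays no gaps. Both results use the fact that the last slot of each episode is idle. Neither gives sublinear regret against the optimal policy for one uninterrupted horizon.

The main difference from [2, 5] is that idle slots are chosen by the learner here. They may be free or costly, and which case holds depends on the unknown statistics.

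*Contributions.* Let $\mu=\max_i\mu_i$, $\Delta_i=\mu-\mu_i$, $c=(1-\alpha)P$ and $L=\alpha(A-1)+c$.

1. We give an algorithm whose regret, for all $K$ and $H$, is at most a universal constant times
$$L\Big(\ln(CH)\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac1\gamma\Big).$$
The margin $\gamma$ is the accuracy to which $\mu$ must be known in order to time transmissions optimally (Theorem 1).
2. We show that $c^*=\alpha\big(1-(1-\mu)^{A-1}\big)$ is a critical price. For $c\ge c^*$, the same algorithm has regret bounded in $H$. For $c<c^*$, it attains the best possible coefficient of $\ln H$. These statements hold for every fixed $K$, and uniformly in $K$ for all but finitely many $\mu$ (Theorems 2 and 3).
3. We show that the terms $L\sum_i1/\Delta_i$ and $L/\gamma$ are both necessary in the worst case. In particular, no algorithm satisfies (1) with a constant independent of the channel statistics (Theorem 3).

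## 2 System Model and Problem Statement

### 2.1 Network Model

We use the model of [1]. There are $C\ge2$ channels. Each use of channel $i$ succeeds with probability $\mu_i$, independently of everything else. As in [1], the best channel is unique. We denote it by $*$, and write

$$\mu=\mu_*,\qquad \Delta_i=\mu-\mu_i,\qquad \Delta_{\min}=\min_{i\ne *}\Delta_i,\qquad S_\Delta=\sum_{i\neq *}1/\Delta_i .$$

*State and action spaces.* The state in slot $t$ is the AoI $s_t\in\{1,\dots,A\}$, where $A\ge2$. Put $s^+=\min\{s+1,A\}$.

- Action $a_t=i\ge1$ sends an update on channel $i$. The next state is $1$ after a success and $s_t^+$ after a failure.
- Action $a_t=0$ drops the update, and the next state is $s_t^+$. The scheduler may then observe one channel of its choice through a free pilot.

The cost of the slot is $\alpha s_t+c\,\mathbf 1\{a_t\ne0\}$, where $\alpha\in(0,1]$ and $c=(1-\alpha)P\ge0$. This cost has range $L=\alpha(A-1)+c$.

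### 2.2 Problem Statement

Time consists of $K$ episodes of $H\ge2$ slots. Let $n_t$ be the number of slots left in the current episode, including slot $t$. The initial state of an episode is arbitrary and may depend on the past. Let $V_H^*(s)$ be the least expected cost of an episode started at $s$ when the statistics are known. The regret is

$$R(K,H)=\mathbb E\sum_{t=1}^{KH}\big(\alpha s_t+c\mathbf 1\{a_t\neq0\}\big)-\mathbb E\sum_{k=1}^{K}V_H^*\big(s_{(k-1)H+1}\big).$$

The case $K=1$ is the problem without episodes.

The symbols $\lesssim$ and $\gtrsim$ hide only universal constants. We write $(x)_+=\max\{x,0\}$, $[x]_\theta=x\mathbf 1\{x\ge\theta\}$ and $\operatorname{sp}(v)=\max v-\min v$.

The Bernoulli divergence satisfies
$$\frac{(p-q)^2}{2\max\{p,q\}}\le \operatorname{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$
Let $\hat\mu_{i,\nu}$ be the mean of the first $\nu$ observations of channel $i$. We use Chernoff's bound in this form: on either side of $\mu_i$, the event $\nu\operatorname{kl}(\hat\mu_{i,\nu},\mu_i)\ge y$ has probability at most $e^{-y}$.

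## 3 The Case of Known Channel Statistics

Our benchmark has a finite horizon, so we work with finite-horizon value functions. For a single channel of reliability $m\in[0,1]$, set $V_0^m=0$ and

$$D_n^m(s)=V_{n-1}^m(s^+)-V_{n-1}^m(1),\qquad V_n^m(s)=\alpha s+V_{n-1}^m(s^+)-\big(mD_n^m(s)-c\big)_+ .$$

Thus $D_n^m(s)$ is the value of a delivery, and $\phi_n^m(s)=\mathbf 1\{mD_n^m(s)>c\}$ is an optimal transmission rule. Note that $\phi_1^m\equiv0$. Define

$$d(m)=\alpha\sum_{r=0}^{A-2}(1-m)^r,\qquad d=d(\mu),\qquad c^*=\mu d=\alpha\big(1-(1-\mu)^{A-1}\big).$$

We have $d\le\alpha/\mu\le L/\mu$. Since $d(m)$ is non-increasing and $md(m)$ is non-decreasing, every $m>0$ satisfies

$$|md(m)-\mu d|\le d\,|m-\mu|,\qquad |d(m)-d|\le d\,|m-\mu|/m. \tag{2}$$

**Lemma 1.** *(i) $V_n^m$ and $D_n^m$ are non-decreasing in $s$, and $0\le mD_n^m(s)\le m\operatorname{sp}(V_{n-1}^m)\le L$.*

*(ii) If $n\ge A$ and $mD_j^m(1)\ge c$ for $n-A<j<n$, then $D_n^m(1)=d(m)$.*

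*Proof.* Drop the superscript. We have $V_n(s)=\alpha s+V_{n-1}(1)+\psi(D_n(s))$, where $\psi(x)=\min\{x,c+(1-m)x\}$ is non-decreasing and $\psi(0)=0$. Monotonicity follows by induction. The same formula gives $\operatorname{sp}(V_n)\le L+(1-m)\operatorname{sp}(V_{n-1})$, and a second induction completes (i).

For (ii), put $\partial_j(s)=V_j(s^+)-V_j(s)$. For the stated $j$, monotonicity gives $\psi(D_j(s))=c+(1-m)D_j(s)$ at every $s$. Hence $\partial_j(s)=\alpha+(1-m)\partial_{j-1}(s+1)$ for $s<A$. Apply this $A-1$ times to $D_n(1)=\partial_{n-1}(1)$, and use $\partial_{n-A}(A)=0$. ∎

Since $D_n^\mu\ge0$, a scheduler that knows the statistics needs only channel $*$. Thus $V_H^*=V_H^\mu$.

Let $s_t'$ be the state produced by slot $t$, before any reset. With $D=D_{n_t}^m(s_t)$, define

$$g_t^m=(mD-c)_+-\mathbf 1\{a_t\ne0\}(\mu_{a_t}D-c).$$

Given the past and $a_t$, this is the conditional mean of the slot's cost plus $V_{n_t-1}^m(s_t')-V_{n_t}^m(s_t)$. We call $g_t=g_t^\mu$ the *loss* of slot $t$. Telescoping gives the usual decomposition (cf. [3]):

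$$R(K,H)=\mathbb E\sum_{t=1}^{KH}g_t,\qquad 0\le g_t\le L. \tag{3}$$

The next lemma compares the true losses with those computed from an estimate of $\mu$.

**Lemma 2.** *Fix an interval of $N$ slots, and let $m\ge\mu/2$ be determined at its start. Conditionally on the past, the expected sum of $g_t-g_t^m$ over the interval is at most $(L/\mu)(N|m-\mu|+3)$.*

*Proof.* Put $X_n=V_n^m-V_n^\mu$. Then $g_t-g_t^m$ is the conditional mean of $X_{n_t}(s_t)-X_{n_t-1}(s_t')$.

Use the decision $\phi_n^\mu(s)$ in the recursion for $V_n^m$. If it drops, then $X_n(s)\le X_{n-1}(s^+)$. If it transmits, then
$$X_n(s)\le mX_{n-1}(1)+(1-m)X_{n-1}(s^+)+(\mu-m)D_n^\mu(s).$$
Hence $\max X_n\le\max X_{n-1}+|m-\mu|L/\mu$.

Split the interval at episode boundaries. A piece that takes the remaining count from $n$ to $n'$ contributes at most
$$\max X_n-\min X_{n'}\le(n-n')|m-\mu|L/\mu+\operatorname{sp}(X_{n'}).$$
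Only the last piece can have $n'>0$, and there $\operatorname{sp}(X_{n'})\le L/m+L/\mu\le3L/\mu$. ∎

Let $\mathcal E$ be the set of $m\in(0,1)$ that satisfy

$$c=\alpha m(r-1)\Big(\frac r2+\sum_{k=1}^{A-r}(1-m)^k\Big)\quad\text{for some }r\in\{2,\dots,A\}. \tag{4}$$

The right side is a capped form of the AoI Whittle index [10, 11]. It is a non-constant polynomial in $m$, so $\mathcal E$ is finite.

**Lemma 3.** *Let $\mu<\bar m<1$. There are $\Gamma<\infty$, $q\in(0,1)$ and functions $D_\infty^m(s)$, continuous in $m$, such that $|D_n^m(s)-D_\infty^m(s)|\le\Gamma q^n$ for all $n$, $s$ and $m\le\bar m$. Moreover:*

*(i) If $c\le c^*$, then $D_\infty^\mu(1)=d$.*

*(ii) If $\mu D_\infty^\mu(s)=c$ for some $s$, then $\mu\in\mathcal E$.*

*Proof.* We use the standard span contraction argument [14]. Let $\mathcal T$ be the Bellman operator for reliability $m$. Let $\Pi,\Pi'$ be the $(A-1)$-step transition matrices of optimal policies for terminal costs $v,v'$. Then
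$$\Pi(v-v')\le\mathcal T^{A-1}v-\mathcal T^{A-1}v'\le\Pi'(v-v').$$
Every row of both matrices puts mass at least $(1-\bar m)^{A-1}$ on state $A$. So $\mathcal T^{A-1}$ contracts $\operatorname{sp}(v-v')$ by the factor $1-(1-\bar m)^{A-1}$. The one-step version of the display shows that $\mathcal T$ does not increase this span.

Therefore $V_n^m-V_n^m(1)$ converges geometrically and uniformly in $m\le\bar m$. The limit $W^m$ is continuous in $m$. It is the unique function with $W(1)=0$ for which $\mathcal TW-W$ is a constant $\rho$. Set $D_\infty^m(s)=W^m(s^+)$.

Now take $m=\mu$, and let $h(s)=\alpha\sum_{k\ge0}(1-\mu)^k\min\{s+k,A\}$. Then $h$ is non-decreasing, $h(s)=\alpha s+(1-\mu)h(s^+)$, and $h(2)-h(1)=d$. If $c\le\mu d$, it follows that $\mathcal Th=h+c+\mu h(1)$. This proves (i).

For (ii), put $r=s^+$, so that $\mu W(r)=c$. By monotonicity, dropping is optimal below $r$ and transmitting is optimal from $r$ on. These two facts give, respectively,
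$$W(r)=(r-1)\rho-\alpha r(r-1)/2,\qquad W(r)=h(r)+(c-\rho)/\mu .$$
The second yields $\rho=\mu h(r)=\alpha\big(r+\sum_{k=1}^{A-r}(1-\mu)^k\big)$. Substituting in the first gives (4). ∎

Two quantities will govern the regret. The *margin* $\gamma=\gamma_H$ is the largest number in $[0,1]$ with the following property: whenever $|m-\mu|<\gamma$, the decision $\phi_n^m(s)$ is optimal for reliability $\mu$ at every $s$ and every $n\le H$. We always have $\gamma>0$. Indeed, both decisions are optimal where $\mu D_n^\mu(s)=c$, and continuity in $m$ handles the finitely many other pairs $(n,s)$.

The *observation price* of channel $i$ is

$$w_i=\min\{(c^*-c)_+,\ \Delta_id\}. \tag{5}$$

**Remark 1.** Suppose $c<c^*$ and the end of the episode is far away. Channel $i$ is then cheapest to observe at AoI $1$. Replacing the update by a pilot loses $c^*-c$, while sending the update on channel $i$ loses $\Delta_id$. The price $w_i$ is the smaller of the two.

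## 4 An Order-Optimal Learning Algorithm

### 4.1 The Algorithm and Its Finite-Time Guarantee

The algorithm uses KL-UCB indices [7] whose confidence level depends on how long a channel has been waiting. Bonuses based on the time since an action was last tried appear as a heuristic in [17].

Let $\ell(x)=\ln x+2\ln(1+\ln x)$ for $x\ge1$. Then $\ell(x)\le3\ln x$ and $\sum_{x=1}^\infty e^{-\ell(x)}\le2$. Define

$$I(p,\nu,x)=\max\{u\in[p,1]:\nu\operatorname{kl}(p,u)\le\ell(x)\},$$

with $I=1$ when $\nu=0$.

A channel may carry a *flag*, which is a request to be observed. The flag is removed when the channel is next observed. At the start of slot $t$, channel $i$ has:

- an observation count $N_i$ and an empirical mean $\hat\mu_i$, based on both updates and pilots;
- a clock $\tau_i=t-t'$, where $t'$ is the slot of its last observation, or $0$ if there was none;
- a clock $\sigma_i=1+t-t''$ if it carries a flag raised in slot $t''$, and $\sigma_i=1$ otherwise.

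Call $n$ *saturated for $m$* if $n\ge A$ and $\phi_j^m(1)=1$ for all $n-A<j\le n$. In that case Lemma 1 gives $D_n^m(1)=d(m)$, and so $md(m)>c$.

> **Algorithm 1.** Divide time into blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, ignoring episode boundaries. Set $m_0=1$. Let $m_{j+1}$ be the fraction of successes observed in the regular slots of $B_j$.
>
> In slot $t\in B_j$, put $m=m_j$ and apply the first rule whose condition holds.
>
> 1. **Free probe.** If slot $t-1$ was regular and $\phi_{n_t}^m(s_t)=0$, send a pilot on a channel with the largest $\tau_i$.
> 2. **Paid probe.** If slot $t-1$ was regular, $s_t=1$, $n_t$ is saturated for $m$, and some channel is flagged, choose a flagged channel $i$ with the largest $\tau_i$. Send the update on it if $\hat\mu_id(m)>c$. Otherwise send a pilot on it.
> 3. **Regular slot** (all other cases, including $t=1$). Let the *leader* $b_t$ attain $M_t=\max_iI(\hat\mu_i,N_i,\sigma_i)$. Flag every unflagged $i\ne b_t$ with $I(\hat\mu_i,N_i,\tau_i)>M_t$. Send the update on $b_t$ if $\phi_{n_t}^m(s_t)=1$. Otherwise send a pilot on $b_t$.

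The algorithm needs no knowledge of $K$, $\mu$, $\gamma$ or the gaps. An unobserved channel forces $M_t=1$, so every flagged channel has $N_i\ge1$.

For $0<\varepsilon\le1/4$, put
$$\operatorname{kl}_i(\varepsilon)=\operatorname{kl}(\mu_i+\varepsilon\Delta_i,\ \mu-\varepsilon\Delta_i)\ \ge\ \frac{\Delta_i^2}{8\mu}.$$

**Theorem 1.** *There is a universal constant $c_0$ such that, for all $K$, $H$ and $0<\varepsilon\le1/8$, Algorithm 1 satisfies*

$$R(K,H)\le\kappa_\varepsilon\,\ell(2CH)+c_0L\Big[(\lambda+\varepsilon^{-2})S_\Delta+\frac1\gamma\Big], \tag{6}$$

*where*
$$\kappa_\varepsilon=\frac1{1-4\varepsilon}\sum_{i\ne *}\frac{w_i}{\operatorname{kl}_i(\varepsilon)},\qquad\lambda=\ln\big(C\min\{H,A/\mu\}\big).$$

**Remark 2.** Since $w_i\le\alpha\Delta_i/\mu$, we have $\kappa_\varepsilon\le16\alpha S_\Delta$. Taking $\varepsilon=1/8$ gives
$$R(K,H)\lesssim L\big(\ln(CH)S_\Delta+1/\gamma\big).$$
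Since $S_\Delta\le C/\Delta_{\min}$, the factor $H^2C^2/\Delta_{\min}^2$ in (1) becomes at most $C\ln(CH)/\Delta_{\min}$. If $c\ge c^*$, then $\kappa_\varepsilon=0$, and $\ln(CH)$ can be replaced by $\ln(CA/\mu)$.

The proof uses four lemmas. By (3), we may let the algorithm run for infinitely many episodes and bound the total loss. All counts below refer to this infinite run.

**Lemma 4.** *We always have $\sigma_i\le\tau_i\le2CH$. At most $C$ probes occur during the lifetime of a flag.*

*Proof.* Consider a probe for which $i$ is eligible but which selects $i'\ne i$. Then $\tau_{i'}\ge\tau_i$ beforehand. Afterwards $\tau_{i'}<\tau_i$ until $i$ is observed. So at most $C-1$ such probes occur before the next observation of $i$. A flagged channel is eligible for every probe, which proves the second claim.

Since $\phi_1^m\equiv0$, a saturated $n$ is at least $3$. Hence one of the last two slots of every episode is a free probe. Every channel is eligible for free probes, so a run of slots with no observation of $i$ contains at most $C-1$ whole episodes. Thus $\tau_i\le(C+1)H$. Finally, $\sigma_i\le\tau_i$ because a flag is raised after the last observation. ∎

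**Lemma 5.** *Fix $i\ne *$, $0<\varepsilon\le1/4$, and random variables $x_\nu\ge1$. Consider a random set of regular slots that contains at most one slot for each value $\nu$ of $N_i$. Suppose that $I(\hat\mu_{i,\nu},\nu,x_\nu)\ge M_t$ in each of these slots. Then the expected size of the set is at most*
$$\frac{11\mu}{\varepsilon^2\Delta_i^2}+\sum_{\nu\ge1}\mathbb P\big(\nu\operatorname{kl}_i(\varepsilon)\le\ell(x_\nu)\big).$$

*Proof.* Put $\theta=\varepsilon\Delta_i$. We first count all regular slots with $M_t<\mu-\theta$. Such a slot has $N_*\ge1$. Fix $\nu\ge1$, consider those slots with $N_*=\nu$, and let $F_{\nu,x}=\{I(\hat\mu_{*,\nu},\nu,x)<\mu-\theta\}$. There are three cases.

- Channel $*$ is already flagged. Then $F_{\nu,\sigma_*}$ holds, and these slots have distinct values $\sigma_*\ge2$.
- It is unflagged, and it leads or becomes flagged. This happens at most once, and $F_{\nu,1}$ holds.
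- It stays unflagged and does not lead. Then $F_{\nu,\tau_*}$ holds, and these slots have distinct values of $\tau_*$.

The total count is therefore at most $2\sum_{\nu,x\ge1}\mathbf 1\{F_{\nu,x}\}$.

If $\mu=1$, these events are null. Otherwise, on $F_{\nu,x}$ the mean $p=\hat\mu_{*,\nu}$ is below $\mu-\theta$, and
$$\nu\operatorname{kl}(p,\mu)\ge\nu\operatorname{kl}(p,\mu-\theta)+\nu\operatorname{kl}(\mu-\theta,\mu)\ge\ell(x)+\frac{\nu\theta^2}{2\mu}.$$
The first inequality holds because $\operatorname{kl}(p,\mu)-\operatorname{kl}(p,\mu-\theta)$ decreases in $p$. By Chernoff's bound, the expected count is at most $8\mu/\theta^2$.

Any other slot of the given set has $I(\hat\mu_{i,\nu},\nu,x_\nu)\ge\mu-\theta$. This forces $\nu=0$, or $\hat\mu_{i,\nu}>\mu_i+\theta$, or $\nu\operatorname{kl}_i(\varepsilon)\le\ell(x_\nu)$. The first case contributes at most $1\le\mu/\theta^2$. The second contributes at most $\sum_{\nu\ge1}e^{-\nu\theta^2/(2\mu)}\le2\mu/\theta^2$ in expectation. ∎

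Let $Y_i$ be the number of paid probes of channel $i$. Each removes a flag, and at most one flag is raised for each value of $N_i$. Lemma 5 with $x_\nu=2CH$ gives

$$\mathbb EY_i\le\frac{\ell(2CH)}{\operatorname{kl}_i(\varepsilon)}+\frac{11\mu}{\varepsilon^2\Delta_i^2}\qquad(i\ne *). \tag{7}$$

Let $\Lambda_j$ be the sum of $\Delta_{b_t}$ over the regular slots of $B_j$, and let $\Lambda=\sum_j\Lambda_j$. The next lemma shows that flags are served quickly enough to keep $\mathbb E\Lambda$ bounded in $H$.

**Lemma 6.** $\mathbb E\Lambda\lesssim\lambda\mu S_\Delta$.

*Proof.* Fix $i\ne *$ and $\nu\ge1$. Let $\bar\sigma_\nu$ be the largest value of $\sigma_i$ while $N_i=\nu$. We bound its tail.

Fix an integer $x\ge1$. If $i$ becomes flagged in a slot $t_0$ with $N_i=\nu$, let $J$ be the set of slots in $(t_0,t_0+x]$ at whose start $N_i$ still equals $\nu$. Otherwise let $J$ be empty. Then $J$ is an interval, and $\bar\sigma_\nu>x$ exactly when $|J|=x$.

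Call a slot *ordinary* if it is regular and carries an update. Call $t$ a *trial* if $t+1$ lies in the same block and episode, and $n=n_t-1$ either has $\phi_n^m(1)=0$ or is saturated for the current $m$. We count three kinds of slots in $J$.

(a) *Non-ordinary slots.* By Lemma 4, $J$ contains at most $C$ probes. A regular slot of $J$ without an update must directly follow a probe, and that probe lies in $J$ because $t_0$ is regular. So $J$ has at most $2C$ non-ordinary slots.

(b) *Ordinary trials with $\mu_{b_t}\ge\mu/2$.* If such a slot $t$ succeeds and $t+1\in J$, then $s_{t+1}=1$ and $t+1$ is a probe. Hence at most $C+1$ of these slots succeed. Membership in this class is determined before the outcome of the slot. Their expected number is thus at most $2(C+1)/\mu$.

(c) *Regular slots with $\mu_{b_t}<\mu/2$.* Once a channel $b$ has been observed in $J$, it satisfies $\sigma_b\le\tau_b\le x$ for the rest of $J$. Apply Lemma 5 to each $b$ with $\Delta_b>\mu/2$, taking $\varepsilon=1/4$ and all $x_\nu$ equal to $x$. The expected number of these slots is $\lesssim C(1+\ln x)/\mu$.

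Next, any $A+1$ consecutive slots within one block include a trial or a non-ordinary slot. If they include the last slot of an episode, that slot is non-ordinary. Otherwise, let $n$ be the remaining count in the first of them. Either $\phi_j^m(1)=0$ for some $j\in\{n-A,\dots,n-1\}$, or $n-1$ is saturated. In both cases one of the first $A$ slots is a trial.

Every trial and every non-ordinary slot in $J$ is counted in (a), (b) or (c). Also, $J$ meets at most $3+\log_2x$ blocks. It follows that
$$\mathbb E|J|\lesssim CA(1+\ln x)/\mu .$$
By Markov's inequality, there is $Q$ with $1\le Q\lesssim CA/\mu$ such that $\mathbb P(\bar\sigma_\nu\ge y)\le Q/\sqrt y$ for all $\nu$ and all real $y\ge1$.

Put $k=\operatorname{kl}_i(1/4)$. Using $\ell(y)\le3\ln y$, we obtain
$$\sum_{\nu\ge1}\mathbb P\big(\nu k\le\ell(\bar\sigma_\nu)\big)\le\sum_{\nu\ge1}\min\{1,Qe^{-\nu k/6}\}\le\frac{6(1+\ln Q)}k .$$
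By Lemma 4, the sum on the left is also at most $\ell(2CH)/k$. Lemma 5 with $x_\nu=\bar\sigma_\nu$ now shows that the expected number of slots led by $i$ is $\lesssim\lambda\mu/\Delta_i^2$. Multiply by $\Delta_i$ and sum over $i$. ∎

**Lemma 7.** *Let $0<\theta\le\mu$. There is a function $f$ with $\sum_{\nu\ge1}f(\nu)\lesssim\mu/\theta$ and $\sum_{j\ge0}2^jf(2^j)\lesssim\mu/\theta$ that has the following property. If $U_\nu$ is a sum of $\nu$ martingale differences, each bounded by $1$ in absolute value and with conditional variance at most $\mu$, then $\mathbb E\,[\,|U_\nu|/\nu\,]_\theta\le f(\nu)$.*

*Proof.* We have $\mathbb EU_\nu^2\le\nu\mu$. Expanding the fourth power and using $4|u|\le2u^2+2$ gives
$$\mathbb EU_\nu^4\le\mathbb EU_{\nu-1}^4+\mu\,(8\,\mathbb EU_{\nu-1}^2+3).$$
Hence $\mathbb EU_\nu^4\le4\nu^2\mu^2+3\nu\mu$.

For $\nu\le\mu/\theta^2$, take $f(\nu)=\sqrt{\mu/\nu}$. For larger $\nu$ we have $\nu\mu\ge1$, and $[u]_\theta\le u^4/\theta^3$ allows $f(\nu)=7\mu^2/(\nu^2\theta^3)$. Splitting each sum at $\mu/\theta^2$ gives the claim. ∎

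*Proof of Theorem 1.* Put $\eta=\min\{\gamma,\varepsilon\Delta_{\min}\}\le\mu/8$ and $\xi_j=|m_j-\mu|$.

**Step 1: the estimates of $\mu$.** No two probes are consecutive, so at least half of the slots of $B_j$ are regular. Let $U$ be the sum over these slots of the observed outcome minus $\mu_{b_t}$. This is a sum of $2^j$ martingale differences, with zero terms at the probes. We have $\xi_{j+1}\le2(|U|+\Lambda_j)/2^j$, and therefore
$$[\xi_{j+1}]_\eta\le4\,[\,|U|/2^j\,]_{\eta/4}+4\Lambda_j/2^j .$$
Since $\xi_0\le1\le\mu/\eta$, Lemma 7 gives

$$\sum_{j\ge0}2^j\,\mathbb E[\xi_j]_\eta\lesssim\mu/\eta+\mathbb E\Lambda. \tag{8}$$

**Step 2: the loss in one block.** If $t$ is a paid probe of channel $i$ in a block with $\xi_j\le\mu/2$, put
$$y_t=\big(\mu d-c-\mathbf 1\{a_t\ne0\}(\mu_id-c)\big)_+ .$$
In all other slots put $y_t=0$. Blocks with $2^j<1/\eta$ have total loss at most $2L/\eta$. For every other block we claim that

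$$\mathbb E\sum_{t\in B_j}g_t\le\mathbb E\Big(\sum_{t\in B_j}y_t+\frac{2L}\mu\Lambda_j+\frac{7L}\mu2^j[\xi_j]_\eta\Big). \tag{9}$$

Condition on the past at the start of the block, and write $m=m_j$.

*Case $\xi_j<\eta$.* The rule $\phi^m$ is optimal for $\mu$. A free probe loses nothing, and a regular slot loses at most $L\Delta_{b_t}/\mu$. In a paid probe, saturation implies $\mu D_n^\mu(1)\ge c$ for $n_t-A<n\le n_t$. Lemma 1 then gives $D_{n_t}^\mu(1)=d$, so $g_t=y_t$. This case is the only place where the definition of $\gamma$ is used.

*Case $\eta\le\xi_j\le\mu/2$.* Here $D_n^m\le2L/\mu$. A free probe has $g_t^m=0$, and a regular slot has $g_t^m\le(2L/\mu)(\xi_j+\Delta_{b_t})$. By (2), a paid probe has
$$g_t^m=md(m)-c-\mathbf 1\{a_t\ne0\}(\mu_id(m)-c)\le y_t+3d\,\xi_j .$$
Lemma 2 adds at most $(L/\mu)(2^j\xi_j+3)$. This is at most $4(L/\mu)2^j\xi_j$, because $2^j\xi_j\ge1$.

*Case $\xi_j>\mu/2$.* Each loss is at most $L\le2L\xi_j/\mu$.

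This proves (9).

**Step 3: the paid probes.** Consider a paid probe of channel $i$ in a block with $\xi_j\le\mu/2$, and put $z_t=|\hat\mu_i-\mu_i|$. If its decision to send the update agrees with $\mathbf 1\{\mu_id>c\}$, then $y_t\le w_i$. Otherwise $y_t\le w_i+|\mu_id-c|$, and (2) gives

$$|\mu_id-c|\le|\hat\mu_id(m)-\mu_id|\le2d(z_t+\xi_j)\le4d\max\{z_t,\xi_j\}. \tag{10}$$

Set $\theta_i=\varepsilon\Delta_i$ for $i\ne *$, and $\theta_*=\varepsilon\Delta_{\min}$. Suppose that the decision disagrees and that $\max\{z_t,\xi_j\}<\theta_i$.

- If $i\ne *$, then (10) gives $\mu d-c\ge(1-4\varepsilon)\Delta_id$. Hence $w_i\ge(1-4\varepsilon)\Delta_id$, and so $y_t\le w_i+4\varepsilon\Delta_id\le w_i/(1-4\varepsilon)$.
- If $i=*$, then $w_*=0$ and $y_t\le d\Delta_{\min}$.

Since $\theta_i\ge\eta$, every case is covered by
$$y_t\le\frac{w_i}{1-4\varepsilon}+d\Delta_{\min}\mathbf 1\{i=*\}+4d\,[z_t]_{\theta_i}+4d\,[\xi_j]_\eta .$$

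We sum these four terms over all paid probes.

- For the first, use (7) and $w_i\le L\Delta_i/\mu$.
- For the second, channel $*$ is flagged only when another channel leads, so $\Delta_{\min}Y_*\le\Lambda$.
- For the third, the paid probes of $i$ have distinct values of $N_i\ge1$. By Lemma 7, their terms $[z_t]_{\theta_i}$ have expected sum $\lesssim\mu/\theta_i$.
- For the fourth, use (8).

Together with $d\le L/\mu$, (8) and (9), this gives
$$R(K,H)-\kappa_\varepsilon\,\ell(2CH)\lesssim L\varepsilon^{-2}S_\Delta+\frac L\eta+\frac L\mu\,\mathbb E\Lambda .$$
Lemma 6 and $1/\eta\le1/\gamma+S_\Delta/\varepsilon$ yield (6). ∎

### 4.2 The Exact Dependence on the Episode Length

We now fix the channels and the costs, and let $H$ grow. Define

$$\kappa=\sum_{i\ne *}\frac{\min\{(c^*-c)_+,\ c^*\Delta_i/\mu\}}{\operatorname{kl}(\mu_i,\mu)} .$$

**Theorem 2.** *Let $\mu<1$. For every fixed $K$, Algorithm 1 satisfies*

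$$\sup_HR(K,H)<\infty\ \text{ if }c\ge c^*,\qquad\limsup_{H\to\infty}\frac{R(K,H)}{\ln H}\le\kappa\ \text{ if }c<c^* .$$

*If $\mu$ lies outside the finite set $\mathcal E$, then $\inf_H\gamma_H>0$, and both statements hold with $\sup_KR(K,H)$ in place of $R(K,H)$.*

**Remark 3.** We always have $c^*\le\alpha$. So if $(1-\alpha)P\ge\alpha$, a condition that the designer can check without knowing the channels, bounded regret needs no episodes. For $K=1$, the benchmark is the optimal non-stationary policy for the whole horizon. The critical case $c=c^*$ is included.

*Proof of Theorem 2.* Call $s$ *tied* if $\mu D_\infty^\mu(s)=c$. By Lemma 3, there are $n_0$ and $\gamma'>0$ with the following property. For every untied $s$, every $n>n_0$ and every $|m-\mu|<\gamma'$, the number $mD_n^m(s)-c$ has the sign of $\mu D_\infty^\mu(s)-c$.

Decrease $\gamma'$ so that $\gamma'\le\gamma_{n_0}$. If $c>c^*$, decrease it further so that $md(m)<c$ whenever $|m-\mu|<\gamma'$. The number $\gamma'$ does not depend on $K$ or $H$. For $|m-\mu|<\gamma'$, the rule $\phi^m$ is optimal for $\mu$ at every untied state and every $n$.

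If $\mu\notin\mathcal E$, no state is tied. Then $\gamma_H\ge\gamma'$ for all $H$, and (6) holds with $\gamma'$ in place of $\gamma$.

For general $\mu$, repeat the proof of Theorem 1 with $\gamma'$ in place of $\gamma$. Only the case $\xi_j<\eta$ of Step 2 changes.

- In a regular slot or a free probe, the decision to transmit or drop can be wrong only at a tied state. It then adds at most $|\mu D_{n_t}^\mu(s_t)-c|\le\Gamma q^{n_t}$ to the loss.
- A paid probe requires $md(m)>c$, which forces $c\le c^*$. Lemma 3(i) then gives $g_t\le y_t+2\Gamma q^{n_t}$.

The whole proof therefore applies to $(g_t-2\Gamma q^{n_t})_+$. So (6) holds with $\gamma'$ in place of $\gamma$ and an extra term $2\Gamma K/(1-q)$.

Finally, $\lambda\le\ln(CA/\mu)$ for all $H$. If $c\ge c^*$, then $\kappa_\varepsilon=0$ and the bound does not depend on $H$. Otherwise, divide by $\ln H$, let $H\to\infty$, and then let $\varepsilon\to0$. ∎

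### 4.3 Lower Bounds

Call an algorithm *consistent* if its regret in the first episode is $o(H^a)$ for every $a>0$ and every channel vector with a unique best channel and $\mu<1$. The algorithm may depend on $H$. Algorithm 1 is consistent by Theorem 2.

**Theorem 3.** *(i) If $\mu<1$ and $c<c^*$, then every consistent algorithm satisfies $\liminf_{H\to\infty}R(K,H)/\ln H\ge\kappa$ for every $K$.*

*(ii) Fix any $H,A,C\ge2$. Let $c=0$, and let every episode start at AoI $A$. For every sufficiently small $\Delta$ and all sufficiently large $K$, every algorithm has $R(K,H)\gtrsim LS_\Delta$ on some instance whose gaps all equal $\Delta$ and whose margin is at least $1/(4A)$.*

*(iii) Let $\min\{H,A\}=2$, $s_0=\lceil A/2\rceil$ and $c=\alpha s_0/2$, and let every episode start at AoI $s_0$. For every $0<\beta\le1/(8A)$ and all sufficiently large $K$, every algorithm has an instance with*
$$\gamma=\beta,\qquad\delta_{\min}\ge1/10,\qquad\Delta_{\min}\ge7/16,$$
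*on which $\sum_tg_t\gtrsim L/\gamma$ with probability at least $1/4$. In particular, $R(K,H)\gtrsim L/\gamma$.*

**Remark 4.** By Theorem 2 and part (i), a consistent algorithm can have bounded regret without episodes if and only if $c\ge c^*$. Below $c^*$, Algorithm 1 has the optimal leading coefficient.

In part (iii), letting $\beta\to0$ makes the regret arbitrarily large while the expression (1) stays bounded. Hence the constants hidden in the two bounds of [1] must depend on the channel statistics. The qualitative conclusion of [1], that regret can be bounded in $K$, is confirmed by Theorem 1.

*Proof of Theorem 3.* We use change of measure, as in [9, 13], in the form given in [8]. Suppose two instances differ only in channel $i$, whose reliabilities are $\mu_i$ and $\mu_i'$. Let $O_i$ count the observations of that channel up to a fixed time. Then any statistic $Z\in[0,1]$ of the history up to that time satisfies

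$$\mathbb E[O_i]\operatorname{kl}(\mu_i,\mu_i')\ge\operatorname{kl}(\mathbb EZ,\mathbb E'Z)\ge2(\mathbb EZ-\mathbb E'Z)^2. \tag{11}$$

This follows from the chain rule, data processing and Pinsker's inequality. It applies here because the states are determined by the actions and observations.

**(i)** Consider the first episode. By Lemma 3(i), $\mu D_n^\mu(1)>c$ for all large $n$. Lemma 1 then gives $n_1$ such that $D_n^\mu(s)\ge D_n^\mu(1)=d$ for all $n>n_1$. In these slots, dropping loses at least $c^*-c$, and an update on channel $i$ loses at least $\Delta_id$. So the regret of the episode is at least

$$\sum_{i\ne *}w_i\,(\mathbb EO_i-n_1). \tag{12}$$

Each $w_i$ in this sum is positive, so consistency gives $\mathbb EO_i=o(H)$.

Fix $i\ne *$ and raise its reliability to $\mu_i'\in(\mu,1)$. Since $\mu_i'd(\mu_i')\ge c^*>c$, the same reasoning applies to the new instance. Apart from a bounded number of slots, every slot that does not observe $i$ loses at least a fixed positive amount. Thus $\mathbb E'[H-O_i]=o(H^a)$ for every $a>0$.

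Apply (11) with $Z=O_i/H$, and use $\operatorname{kl}(p,u)\ge(1-p)\ln\frac1{1-u}-\ln2$. This gives
$$\liminf_{H\to\infty}\frac{\mathbb EO_i}{\ln H}\ge\frac1{\operatorname{kl}(\mu_i,\mu_i')}.$$
Let $\mu_i'\downarrow\mu$ and substitute in (12). Later episodes add non-negative regret.

**(ii)** Put $G=\min\{H,A\}$ and $p=1/(4G)$, and take $\Delta\le p$. In instance $0$, every channel has reliability $p$. In instance $i\ge1$, channel $i$ is raised to $\mu=p+\Delta$. Since $c=0$, the rule $\phi^m$ is optimal for every $m>0$. So these instances have $\gamma\ge p\ge1/(4A)$.

Always transmitting is optimal, and the recursion gives
$$D_n^\mu(A)=\alpha\sum_{r=0}^{n-2}(1-\mu)^r(A-1-r)_+ .$$
Call a slot *stale* if it has AoI $A$ and is among the first $\lfloor H/2\rfloor$ slots of its episode. In a stale slot, the sum includes all terms with $r<G/2$. Each of them has $(1-\mu)^r\ge3/4$ and $A-1-r\ge(A-1)/2$. Hence $D_{n_t}^\mu(A)\ge3GL/16$.

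Consider the first $T=H\lfloor Cp/(256H\Delta^2)\rfloor$ slots, with $\Delta$ small enough that $T>0$. A slot has AoI below $A$ only if one of the preceding $G$ slots delivered an update. Under instance $0$ this has probability at most $1/4$. Since $\lfloor H/2\rfloor\ge H/3$, the expected number of stale slots is at least $T/4$.

Let $Z_i$ be the fraction of the $T$ slots that are stale and have $a_t\ne i$. Then $\frac1C\sum_i\mathbb E_0Z_i\ge1/8$. We also have $\sum_iO_i\le T$ and $\operatorname{kl}(p,p+\Delta)\le2\Delta^2/p$. By (11) and concavity of the square root,
$$\frac1C\sum_i\mathbb E_iZ_i\ge\frac18-\sqrt{\frac{T\Delta^2}{Cp}}\ge\frac1{16}.$$
Under instance $i$, each slot counted by $Z_i$ loses at least $3GL\Delta/16$. So some instance has regret $\gtrsim TGL\Delta\gtrsim LC/\Delta$.

**(iii)** Since $H=2$ or $A=2$, the recursion gives $D_n^m(s)=\alpha\min\{s,A-1\}$ for $2\le n\le H$ and all $m$. In particular, a delivery is worth $\alpha s_0$ in every slot that is not the last of its episode.

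Let $\mu_1=\frac12\pm\beta$, and let all other reliabilities be $0$. The rule $\phi^m$ changes only at the points $m=s_0/(2s)$, $1\le s<A$. One of these is $1/2$, and the others are at least $1/(2A)$ away from it. Hence $\gamma=\beta$ in both instances. Since $c/(\alpha A)\in[1/4,1/3]$ and $\mu_1\ge7/16$, the bounds on $\delta_{\min}$ and $\Delta_{\min}$ hold.

Consider the first $N=\lfloor1/(34\beta^2)\rfloor$ slots. At least $N/2$ of them are not last in their episode. Let $F$ be the event that updates are sent in at least half of those slots. Since $\operatorname{kl}(\frac12-\beta,\frac12+\beta)\le17\beta^2$, inequality (11) gives
$$\mathbb P_-(F)+\mathbb P_+(F^c)\ge1/2 .$$
So in one of the two instances, with probability at least $1/4$, at least $N/4$ of the decisions to transmit or drop are wrong. Each wrong decision loses at least $\beta\alpha s_0\ge2\beta L/5$. The total is $\gtrsim L/\beta$. ∎

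## 5 Conclusion

We gave one learning algorithm for the AoI-energy tradeoff whose regret bound is independent of the number of episodes, logarithmic in their length, and linear in the inverse gaps. At or above the price $c^*=\alpha(1-(1-\mu)^{A-1})$, its regret is bounded without any episodic structure. Below that price, logarithmic regret is unavoidable for consistent algorithms, and the algorithm attains the optimal coefficient.

The analysis also gives a design rule for low energy prices. A doubtful channel should be tested immediately after a delivery. The test should use a real update if $\mu_id>c$, and a pilot otherwise.

Some questions remain open. We do not know whether the factor $\lambda$ in Theorem 1 is necessary, or whether Theorem 2 can be made uniform in $K$ on the finite set $\mathcal E$. Parts (ii) and (iii) of Theorem 3 are worst-case statements, so they do not determine the best constant term for each instance. Non-linear age costs and multiple sources are natural next cases.
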